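\documentclass[aps,onecolumn,amsmath,amssymb]{revtex4-2}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{One Neuron Reveals the Degree Distribution in the Mean-Field Theory of Asymmetric Chaotic Circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Neurons of the same circuit differ widely in their number of connections. In the heterogeneous dynamical mean-field theory of random $\tanh$ networks, this diversity seems to leave no temporal trace when reciprocal weights are uncorrelated, since all neurons then share one normalized autocorrelation. We ask how much that curve says about the network. Within this theory, we prove that in the stationary chaotic state the curve, known exactly on any interval of lags, determines the gain, the neuronal time constant and the entire distribution of degrees relative to their mean. The distribution needs only a finite mean. In the same setting, the hubs can be read off the power spectrum of any neuron. A degree density with tail $k^{-\alpha}$, $\alpha>2$, gives a spectral tail $\omega^{-2\alpha}$, whose prefactor we compute, and a lognormal of width $\sigma$ gives $\ln S(\omega)\sim-2(\ln\omega)^2/\sigma^2$. For partially symmetric weights we prove a transient counterpart, directly for large networks of diverging mean degree. The short-time correlations of one neuron after random resets determine the symmetry parameter and, under a moment-determinacy condition, the gain and the relative degree distribution. The recovery results concern exact data, and the stationary problem with partial symmetry remains open.
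\end{abstract}

\maketitle

\section{INTRODUCTION}

Connectomes show that the number of partners of a neuron is broadly distributed, often close to lognormally~\cite{piazza}. Measuring this distribution requires tracing the connections of thousands of cells, whereas recording one cell is routine. It is therefore useful to know which structural features of a circuit are encoded in the activity of its individual neurons.

Zenari \emph{et al.}~\cite{zenari} studied the forward problem, from degrees to activity, with a heterogeneous dynamical mean-field theory (hDMFT). They found that correlated reciprocal weights make hubs slower than other neurons. With uncorrelated weights, the degree of a neuron only sets the size of its fluctuations, and every neuron has the same normalized autocorrelation. The shape of this curve thus says nothing about the degree of the neuron that produced it.

Work on the inverse problem has used observations of the whole network. The coupling variances of a random network can be inferred from the power spectra of its populations~\cite{meegen}. Degree distributions have been estimated from the fluctuations of all nodes~\cite{eroglu}. They have also been reconstructed numerically from the global synaptic field of a partly synchronized spiking network, by inverting a heterogeneous mean-field equation~\cite{burioni}. The asynchronous state of Ref.~\cite{zenari} has no such field, and each neuron is a centered Gaussian process. This suggests a question in the manner of Kac~\cite{kac}: can two networks with different degree distributions have neurons that sound exactly alike?

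Here we show that, in the chaotic state of the hDMFT with uncorrelated weights, they cannot. The curve that hides the degree of the recorded neuron determines the distribution of the relative degrees of all the others. No change of gain or of time unit can compensate for a change of this distribution. We then show that its tail is reproduced in the high-frequency tail of the power spectrum. Finally, we allow partial symmetry and obtain a recovery theorem from the transient that follows a reset.

\section{MODEL}

We use the network of Ref.~\cite{zenari},
\begin{equation}
\dot x_i=-x_i+\sum_{j=1}^N W_{ij}\phi(x_j),\qquad W_{ij}=A_{ij}J_{ij},\qquad \phi=\tanh .
\label{eq:net}
\end{equation}
Let $K$ be the mean degree and $\kappa_i=k_i/K$ the relative degree of neuron $i$. The graph is undirected and has no loops. Its edges are independent, with $\Pr(A_{ij}=1)=K\kappa_i\kappa_j/N\le1$. The pairs $(J_{ij},J_{ji})$ are independent centered Gaussian vectors, independent of $A$, with variances $g^2/K$ and correlation $\gamma\in[-1,1]$, where $g>0$.

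We write $P$ for the limiting law of the $\kappa_i$. It may be any probability measure on $(0,\infty)$ with mean one. The symbol $\E$ denotes the average over $P$, and $\langle\cdot\rangle$ all other averages. Throughout, $Z$ and $Z'$ are independent standard Gaussian variables, and $C$ is a constant that may change from line to line.

\section{HETEROGENEOUS MEAN FIELD THEORY OF THE CHAOTIC STATE}

For $\gamma=0$, the hDMFT of Ref.~\cite{zenari} reads
\begin{equation}
(\partial_t+1)x_\kappa=g\sqrt\kappa\,\eta(t),\qquad
\langle\eta(t)\eta(t')\rangle=\E\big[\kappa\,\langle\phi(x_\kappa(t))\phi(x_\kappa(t'))\rangle\big],
\label{eq:dmft}
\end{equation}
with $\eta$ a centered Gaussian process. A stationary solution has $\langle x_\kappa(0)x_\kappa(t)\rangle=\kappa\Delta_0\rho(t)$, where $\rho$ is even, of class $C^2$, and $\rho(0)=1$. Following Ref.~\cite{scs}, we call the solution \emph{chaotic} if $\Delta_0>0$ and $\rho(t)\to0$ at large lags.

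Let $a_n(v)=\langle\phi(\sqrt vZ)\mathrm{He}_n(Z)\rangle/\sqrt{n!}$ be the Hermite coefficients of the transfer function. By Mehler's formula, Eq.~(\ref{eq:dmft}) becomes
\begin{equation}
\rho-\ddot\rho=F(\rho),\qquad F(r)=\sum_{n\ \mathrm{odd}}f_nr^n,\qquad
f_n=\frac{g^2}{\Delta_0}\,\E\big[\kappa\,a_n(\kappa\Delta_0)^2\big].
\label{eq:ode}
\end{equation}
The series converges on $[-1,1]$, because $\sum_na_n^2\le1$. From $\tanh x=\int_0^\infty\sin(\xi x)\,d\xi/\sinh(\pi\xi/2)$ we obtain, for odd $n$,
\begin{equation}
|a_n(v)|=\frac{2}{\pi\sqrt{n!}}\int_0^\infty\frac{b\,\xi^ne^{-\xi^2/2}}{\sinh b\xi}\,d\xi,\qquad b=\frac{\pi}{2\sqrt v}.
\label{eq:an}
\end{equation}
In particular, $f_n>0$ for every odd $n$.

Equation~(\ref{eq:ode}) is solved by the mechanical analogy of Ref.~\cite{scs}. Appendix~\ref{app:exist} does this for general $P$ and checks that the solution is a covariance.

\begin{proposition}\label{prop}
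Let $\gamma=0$. A chaotic solution exists if and only if $1<g^2\E[\kappa^2]\le\infty$, and it is then unique. Its autocorrelation $\rho$ is strictly decreasing for $t>0$ and decays exponentially.
\end{proposition}

\section{RECOVERY OF THE DEGREE DISTRIBUTION FROM ONE NEURON}

The silent phase, $g^2\E[\kappa^2]<1$, reveals little. If Eq.~(\ref{eq:dmft}) is linearized and driven by white noise, the power spectrum of a neuron is proportional to
\[
\frac1{1+\omega^2}\Big(1+\frac{g^2\kappa}{1+\omega^2-g^2\E[\kappa^2]}\Big).
\]
It depends on $P$ through a single number. The chaotic state is very different.

\begin{theorem}\label{thm:main}
Let $\gamma=0$, and let $\rho$ and $\tilde\rho$ be the normalized autocorrelations of the chaotic solutions of the hDMFT for $(g,P)$ and $(\tilde g,\tilde P)$. Let $\tau,\tilde\tau>0$ be time constants. If $\rho(t/\tau)=\tilde\rho(t/\tilde\tau)$ for all $t$ in a nonempty open interval, then
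\[
\tau=\tilde\tau,\qquad g=\tilde g,\qquad P=\tilde P .
\]
\end{theorem}

The main step is that the squared Hermite coefficients of $\tanh$ separate measures. We regard $a_n$ as a function of the variable $b$ in Eq.~(\ref{eq:an}).

\begin{lemma}\label{lem}
Let $\nu$ be a finite signed measure on $(0,\infty)$. If $\int a_n^2\,\nu(db)=0$ for all odd $n\ge3$, then $\nu=0$.
\end{lemma}

The lemma is proved in Appendix~\ref{app:lemma}. The difficulty comes from the equally spaced poles of $\tanh$, through which a neuron with parameter $b$ also contributes at $2b,3b,\dots$. When degrees are unbounded, there is no smallest $b$ from which to start separating these contributions. We separate them by M\"obius inversion.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The observed curve $u(t)=\rho(t/\tau)$ obeys $\ddot u=[u-F(u)]/\tau^2$, and its values on the given interval fill an interval. It therefore determines the analytic function $[r-F(r)]/\tau^2$ on $(-1,1)$. This gives $(1-f_1)/\tau^2$, and $f_n/\tau^2$ for all $n\ge3$.

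Let $\nu$ be the image of $(g^2/\Delta_0)\,\kappa P(d\kappa)$ under $\kappa\mapsto b=\pi/(2\sqrt{\kappa\Delta_0})$, so that $f_n=\int a_n^2\,d\nu$. By Lemma~\ref{lem}, the coefficients with $n\ge3$ determine $\nu/\tau^2$. This gives $f_1/\tau^2$, hence $\tau$, and hence $\nu$. Since $P$ has unit mass and unit mean,
\[
\int d\nu=\frac{g^2}{\Delta_0},\qquad \frac4{\pi^2}\int b^2\,d\nu=\frac{g^2}{\Delta_0^2}.
\]
These two numbers give $g$ and $\Delta_0$, and undoing the change of variables gives $P$.
\end{proof}

The recording does not have to be calibrated. A stationary Gaussian process with $\rho\to0$ is ergodic. The fraction of times $t'$ at which $x(t')$ and $x(t'+t)$ both exceed their median is then $\frac14+\frac1{2\pi}\arcsin\rho(t)$. Thus one infinitely long trace of one neuron of unknown degree, seen through an unknown strictly increasing readout, almost surely determines $\tau$, $g$ and $P$.

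\section{SPECTRAL SIGNATURE OF HUBS}

The tail of $P$ can be obtained without any inversion. Intuitively, the output of a hub is nearly a square wave, with edges that last a time of order $\kappa^{-1/2}$. Frequencies near $\omega$ are then supplied by neurons with $\kappa\gtrsim\omega^2$, and the recurrent input carries them to every cell. To state the result, let
\[
S(\omega)=\frac1{2\pi}\int\rho(t)e^{-i\omega t}dt,\qquad \omega_0^2=-\ddot\rho(0),\qquad \bar P(k)=P(\kappa>k).
\]

\begin{theorem}\label{thm:tail}
Let $\gamma=0$ and consider the chaotic solution of the hDMFT.

(a) For every $s>1$, $\int|\omega|^{2s+1}S(\omega)\,d\omega<\infty$ if and only if $\E[\kappa^s]<\infty$.

(b) If $\bar P$ is regularly varying with index $-s$, $s>1$, then as $\omega\to\infty$
\begin{equation}
S(\omega)\sim\frac{g^2}{\omega_0\Delta_0^2}\Big(\frac{2\omega_0^2\Delta_0}{\pi^2}\Big)^{s}\,\Gamma(s)\,\Gamma(2s+1)\,\zeta(2s-1)\;\frac{\bar P(\omega^2)}{\omega^2},
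\label{eq:tail}
\end{equation}
where $\zeta$ is the Riemann zeta function.

(c) If $\ln\kappa$ is Gaussian with variance $\sigma^2>0$, then $\ln S(\omega)\sim-2(\ln\omega)^2/\sigma^2$ as $\omega\to\infty$.
\end{theorem}

The proof is in Appendix~\ref{app:tail}. For a degree density with tail $k^{-\alpha}$, $\alpha>2$, Eq.~(\ref{eq:tail}) gives $S(\omega)\propto\omega^{-2\alpha}$. The amplitude spectrum $\sqrt S$ of every neuron therefore decays with the degree exponent itself, at every gain in the chaotic phase. By (a), for $n\ge2$ the activity has $n$ mean-square derivatives exactly when $\E[\kappa^{n-1/2}]<\infty$. Part (c) applies to the lognormal law fitted to the MICrONS connectome in Ref.~\cite{zenari}.

\section{RECOVERY IN THE PRESENCE OF PARTIAL SYMMETRY}

For $\gamma\ne0$ the effective neuron is not Gaussian, and Eq.~(\ref{eq:ode}) no longer holds. We therefore change the experiment and work directly with Eq.~(\ref{eq:net}). The network is kept fixed, and on each trial the $x_j(0)$ are reset to independent standard Gaussian values. We record neuron 1, whose relative degree $\kappa_1>0$ does not depend on $N$. The data are the derivatives at the origin of its two-time autocorrelation,
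\[
D^N_{ab}=\big\langle x_1^{(a)}(0)\,x_1^{(b)}(0)\big\rangle_{\rm resets},\qquad a,b=0,1,2,\dots
\]

\begin{theorem}\label{thm:reset}
Let $\gamma\in[-1,1]$. Suppose that $K\to\infty$ as $N\to\infty$, and that $N^{-1}\sum_j\kappa_j^n\to\E[\kappa^n]<\infty$ for every $n$. Then each $D^N_{ab}$ converges in probability to a constant $D_{ab}$. These constants determine, and are determined by,
\[
\gamma,\qquad\lambda=g^2\kappa_1,\qquad M_n=g^{2n}\,\E[\kappa^{n+1}]\quad(n\ge1).
\]
In particular, with $q=\langle\phi(Z)^2\rangle$,
\begin{equation}
\gamma=\frac{q}{(1-q)^2}\,\frac{D_{20}-1}{D_{11}-1}.
\label{eq:gamma}
\end{equation}
If the law $\kappa P(d\kappa)$ is determined by its moments, as it is when $P$ has an exponential moment, then the $D_{ab}$ also determine $g$, $\kappa_1$ and $P$.
\end{theorem}

The proof is in Appendix~\ref{app:reset}. The theorem holds in every dynamical phase. Equation~(\ref{eq:gamma}) expresses the effective symmetry, which is a fitted parameter in Ref.~\cite{zenari}, through two statistics of one neuron.

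The last statement of the theorem fails for lognormal degrees. By the classical example of Stieltjes~\cite{heyde}, multiplying the lognormal density by $1+\varepsilon\sin[2\pi(\ln\kappa+\sigma^2/2)/\sigma^2]$, with $|\varepsilon|<1$, changes none of its moments. All these networks have the same $D_{ab}$. At $\gamma=0$, Theorem~\ref{thm:main} shows that their stationary chaotic autocorrelations are nevertheless all different.

\section{DISCUSSION}

\subsection{Relation to prior theory}

The equality of all single-neuron timescales at $\gamma=0$, found in Ref.~\cite{zenari}, does not mean that topology is absent from single-neuron dynamics. Each neuron samples the whole population through its inputs, and the nonlinearity marks each presynaptic degree in a different way. Theorem~\ref{thm:main} shows that averaging over the inputs loses none of this information.

Reading a self-consistency equation backwards is the idea behind Refs.~\cite{meegen,burioni}. The former estimates finitely many parameters from the spectra of observed populations. The latter, which is closest to our question, fits a degree distribution to a measured global field. Our result is a uniqueness theorem over all degree distributions, from one normalized curve, with the gain and the time constant unknown. We know of no earlier result of this kind for chaotic networks, and no earlier form of Eq.~(\ref{eq:tail}).

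\subsection{Limitations and future directions}

Theorems~\ref{thm:main} and~\ref{thm:tail} concern the stationary solution of the hDMFT. We do not prove that a finite network relaxes to it. The mean degree $K$ does not appear in that theory and cannot be recovered from it. In a finite network we expect the largest degree to cut off the spectral tail.

The recovery assumes exact data. It involves a moment inversion and a Laplace inversion, so we expect the fine structure of $P$ to be sensitive to noise, and we give no stability estimate. The main open problem is whether Theorem~\ref{thm:main} holds in the stationary state for $\gamma\neq0$.

\appendix

\section{EXISTENCE AND UNIQUENESS OF THE CHAOTIC STATE}\label{app:exist}

\textit{The variance.}
Let $Q(r)=2\int_0^rF$. Along a solution of Eq.~(\ref{eq:ode}), $\dot\rho^2-\rho^2+Q(\rho)$ is constant. If $\rho\to0$, then $\dot\rho^2$ tends to this constant, which must therefore vanish. Setting $t=0$ gives $Q(1)=1$. Since $\mathrm{Var}[\ln\cosh(\sqrt vZ)]=v\sum_na_n(v)^2/(n+1)$, this condition reads
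\begin{equation}
g^2\,\E\big[\kappa^2V(\kappa\Delta_0)\big]=1,\qquad
V(v)=\Big\langle\Big(\int_{|Z|}^{|Z'|}\frac{\tanh(\sqrt vz)}{\sqrt v}\,dz\Big)^2\Big\rangle .
\label{eq:var}
\end{equation}
The function $V$ is continuous and strictly decreasing, with $V(0^+)=1$ and $V(v)\le2/v$. The left side of Eq.~(\ref{eq:var}) is therefore finite and continuous for $\Delta_0>0$, and decreases strictly from $g^2\E[\kappa^2]$ to $0$. A root exists exactly when $g^2\E[\kappa^2]>1$, and it is unique.

\textit{The profile.}
At this root $\sum_n2f_n/(n+1)=1$, so $f_1<1<F(1)$ and
\[
r^2-Q(r)=\sum_{n\ge3}\frac{2f_n}{n+1}\,(r^2-r^{n+1})>0\qquad(0<|r|<1).
\]
This function has a simple zero at $1$ and behaves as $(1-f_1)r^2$ near $0$. A chaotic solution has $\ddot\rho(0)=1-F(1)<0$, and $\dot\rho$ cannot vanish while $0<\rho<1$. Hence
\[
|t|=\int_{\rho(t)}^1\frac{dr}{\sqrt{r^2-Q(r)}} .
\]
Conversely, this formula defines an even $C^2$ solution of Eq.~(\ref{eq:ode}). It is strictly decreasing for $t>0$, and both $\rho$ and $\dot\rho$ decay exponentially.

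\textit{Positive definiteness.}
It remains to show that $S\ge0$. We replace $S$ by $|S|$, a device known from the theory of ground states~\cite{bugiera}. Let $I[u]=\int(\dot u^2+u^2-Q(u))\,dt$. If $u\in H^1(\mathbb R)$, $|u|\le1$ and $u(0)=1$, then
\begin{equation}
I[u]\ge2\int|\dot u|\sqrt{u^2-Q(u)}\,dt\ge4\int_0^1\sqrt{r^2-Q(r)}\,dr=I[\rho].
\label{eq:action}
\end{equation}
Since $\rho\in H^1$, $S$ is integrable. Put $\theta=1/\int|S|\le1$ and $u(t)=\theta\int|S(\omega)|e^{i\omega t}d\omega$. This $u$ is admissible in Eq.~(\ref{eq:action}) and has the same $H^1$ norm as $\theta\rho$. Moreover, $\int u^{2j}=2\pi\theta^{2j}|S|^{*2j}(0)\ge\int(\theta\rho)^{2j}$ for every $j\ge1$. Thus $I[\rho]\le I[u]\le I[\theta\rho]$.

On the other hand, Eq.~(\ref{eq:ode}) gives, for $0<\vartheta<1$,
\[
\frac{d}{d\vartheta}I[\vartheta\rho]=2\vartheta\sum_nf_n(1-\vartheta^{n-1})\int\rho^{n+1}dt>0 .
\]
Hence $\theta=1$. This means $\int|S|=\int S$, so $S\ge0$. \qed

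\section{PROOF OF THE SEPARATION LEMMA}\label{app:lemma}

The localization in Step 2 follows the method of the local Borg--Marchenko theorem~\cite{simon}. M\"obius inversion was applied to physical inverse problems in Ref.~\cite{chen}.

\textit{Step 1: from coefficients to a function.}
Square Eq.~(\ref{eq:an}), with integration variables $\xi,\xi'$. Set $R=2\sqrt{\xi\xi'}$, $z=\xi-\xi'$ and $w=\xi+\xi'=\sqrt{R^2+z^2}$. Then
\[
\xi^2+\xi'^2=z^2+\tfrac12R^2,\qquad d\xi\,d\xi'=\frac R{2w}\,dR\,dz,\qquad 2\sinh b\xi\,\sinh b\xi'=\cosh bw-\cosh bz .
\]
Writing the $z$ integral as a Gaussian average, so that now $w=\sqrt{R^2+Z^2}$, we get
\begin{equation}
n!\,a_n^2=\frac{4\sqrt{2\pi}}{\pi^2}\int_0^\infty\Big(\frac{R^2}4\Big)^ne^{-R^2/4}H(R,b)\,R\,dR,\qquad
H(R,b)=\Big\langle\frac{b^2}{w\,(\cosh bw-\cosh bZ)}\Big\rangle .
\end{equation}
Since $\cosh bw-\cosh bZ\ge b^2R^2/2$, we have $0<H\le2/R^3$. So $h(R)=\int H(R,b)\,\nu(db)$ is continuous and $O(R^{-3})$.

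By hypothesis, all even moments of $u^3e^{-u}h(2\sqrt u)\,du$ on $(0,\infty)$ vanish. The cosine transform of this measure is analytic in a strip, and all its derivatives vanish at the origin. It is therefore zero, and $h\equiv0$.

\textit{Step 2: a local Laplace inversion.}
We use the generating function of the Chebyshev polynomials and a classical Laplace transform~\cite{as},
\[
\frac1{\cosh bw-\cosh bZ}=2\sum_{m\ge1}\frac{\sinh mbZ}{\sinh bZ}\,e^{-mbw},\qquad
\frac{e^{-cw}}{w}=\int_c^\infty e^{-Ry}J_0\big(Z\sqrt{y^2-c^2}\big)\,dy,
\]
where $J_0$ is the Bessel function. For $y\ge mb$ define
\[
L_m(b,y)=\Big\langle\frac{\sinh mbZ}{m\sinh bZ}\,J_0\big(Z\sqrt{y^2-m^2b^2}\big)\Big\rangle .
\]
We have $1\le\sinh mx/(m\sinh x)\le\cosh mx$, $|J_0|\le1$ and $|J_0'(x)/x|\le\frac12$. Fix $Y>0$. For $mb\le y\le Y$ these bounds give
\begin{equation}
|L_m(b,mb)-1|\le C_Y(mb)^2,\qquad|\partial_yL_m(b,y)|\le C_Yy,\qquad L_1(b,b)=1,
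\label{eq:L}
\end{equation}
with $C_Y$ nondecreasing in $Y$. We also use $\sum_{m:\,mb\le y}mb^2\le y^2$.

Insert the series into $H$, take $R\ge1$, and put $\delta=w-|Z|$. Because $\sum_mme^{-mx}\le x^{-2}$, the terms with $mb>2Y$ contribute at most
\[
2\Big\langle e^{-Y\delta}\sum_mmb^2e^{-mb\delta/2}\Big\rangle\le8\big\langle\delta^{-2}e^{-Y\delta}\big\rangle\le Ce^{-YR}.
\]
The last step uses $\delta\ge R-|Z|$ and $1/\delta=(w+|Z|)/R^2\le1+2|Z|$.

The remaining terms equal $2\sum_{mb\le2Y}mb^2\int_{mb}^\infty e^{-Ry}L_m(b,y)\,dy$. In them $|L_m|\le\langle\cosh2YZ\rangle$, so the range $y>Y$ also contributes $O(e^{-YR})$. Both bounds are uniform in $b$. Integrating against $\nu$ and using $h\equiv0$, we find
\[
\int_0^Ye^{-Ry}\Psi(y)\,dy=O(e^{-YR}),\qquad
\Psi(y)=\int\sum_{m:\,mb\le y}mb^2L_m(b,y)\,\nu(db).
\]

The function $\Psi$ is bounded on $(0,Y)$, so $R\mapsto\int_0^Ye^{R(Y-y)}\Psi(y)\,dy$ is entire of exponential type. It is bounded on the closed left half-plane and on the positive real axis. By the Phragm\'en--Lindel\"of principle in the two right quadrants, it is bounded everywhere, and hence constant. It tends to $0$ as $R\to-\infty$. Thus $\Psi=0$ almost everywhere on $(0,Y)$.

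Now integrate $\Psi$ against $-(\psi/y^2)'$, with $\psi\in C_c^\infty(0,Y)$. This gives
\begin{equation}
\int\sum_{m:\,mb<Y}\Big[\frac{\psi(mb)}m\,L_m(b,mb)+mb^2\int_{mb}^Y\frac{\psi(y)}{y^2}\,\partial_yL_m(b,y)\,dy\Big]\nu(db)=0 .
\label{eq:test}
\end{equation}

\textit{Step 3: $\nu$ vanishes near zero.}
Let $Y\le1$ and $\varphi\in C_c^\infty(0,Y)$ with $|\varphi|\le1$. With $\mu$ the M\"obius function, take
\[
\psi_M(y)=\sum_{j\le M}\frac{\mu(j)}j\,\varphi(jy).
\]
Only $j<Y/y$ contribute, so $|\psi_M(y)|\le Y/y$. Equations~(\ref{eq:L}) and~(\ref{eq:test}) yield
\begin{equation}
\Big|\int\sum_m\frac{\psi_M(mb)}m\,\nu(db)\Big|
\le C_1\int_{(0,Y)}\Big[\sum_{mb<Y}bY+\int_0^YY\,dy\Big]|\nu|(db)
\le2C_1Y^2\,|\nu|((0,Y)).
\label{eq:small}
\end{equation}

We let $M\to\infty$ on the left. Put $U(y)=\sum_m\varphi(my)/m$, which vanishes for $y\ge Y$. Its derivative is $U'(y)=\sum_m\varphi'(my)$. Comparing this Riemann sum with $y^{-1}\int\varphi'=0$ gives $|U'|\le\|\varphi''\|_1$. Moreover,
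\[
\sum_m\frac{\psi_M(mb)}m=\sum_{j\le M}\frac{\mu(j)}j\,U(jb)=-\int_0^YU'(y)\sum_{j\le\min(M,\,y/b)}\frac{\mu(j)}j\,dy .
\]
The partial sums of $\mu(j)/j$ have modulus at most one~\cite{apostol}, so this expression is bounded uniformly in $M$ and $b$. For $M\ge Y/b$ it equals $\sum_nn^{-1}\varphi(nb)\sum_{j|n}\mu(j)=\varphi(b)$.

By dominated convergence, the left side of Eq.~(\ref{eq:small}) tends to $|\int\varphi\,d\nu|$. Taking the supremum over $\varphi$ gives $|\nu|((0,Y))\le2C_1Y^2|\nu|((0,Y))$. Hence $\nu$ vanishes on $(0,Y)$ for small $Y$.

\textit{Step 4: $\nu$ vanishes everywhere.}
Otherwise its support has a smallest point $b_0>0$. Take $Y=b_0+\varepsilon$ with $0<\varepsilon<b_0$. Only $m=1$ contributes to Eq.~(\ref{eq:test}), and Eq.~(\ref{eq:L}) gives
\[
\Big|\int\psi\,d\nu\Big|\le2b_0C_{2b_0}\,\varepsilon\,\|\psi\|_\infty\,|\nu|((0,Y)).
\]
For small $\varepsilon$ this forces $|\nu|((0,b_0+\varepsilon))=0$, a contradiction. \qed

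\section{FROM THE DEGREE TAIL TO THE SPECTRAL TAIL}\label{app:tail}

\subsection{The spectrum as the law of a random sum}

By Appendix~\ref{app:exist}, $S$ is a bounded even probability density with variance $\omega_0^2$. Transforming Eq.~(\ref{eq:ode}) gives
\begin{equation}
(1-f_1+\omega^2)\,S(\omega)=\sum_{n\ge3}f_nS^{*n}(\omega).
\label{eq:spec}
\end{equation}
Let $\Omega,\Omega_1,\Omega_2,\dots$ be independent with density $S$, and let $\Sigma_n=\Omega_1+\dots+\Omega_n$. Let $\mathcal N$ be independent of them, with $\Pr(\mathcal N=n)=f_n/F(1)$. Equation~(\ref{eq:spec}) says that
\begin{equation}
\Sigma_{\mathcal N}\ \text{has density}\ (1+\omega^2)S(\omega)/F(1).
\label{eq:sum}
\end{equation}

The local limit theorem for bounded densities~\cite{petrov} states that
\begin{equation}
\sqrt n\,S^{*n}(\omega)-\frac{e^{-\omega^2/2n\omega_0^2}}{\omega_0\sqrt{2\pi}}\to0\quad\text{uniformly in }\omega .
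\label{eq:llt}
\end{equation}
In particular, $\sup S^{*n}\le Cn^{-1/2}$. For $n\ge2$, split $\Sigma_n$ into two sums of nearly equal length. If their total is $\omega>0$, one of them has modulus at least $\omega/2$. By symmetry, each does so with probability at most $2\Pr(|\Sigma_n|\ge\omega/2)$. Bounding the density of the other sum, we get
\begin{equation}
S^{*n}(\omega)\le Cn^{-1/2}\Pr(|\Sigma_n|\ge\omega/2).
\label{eq:split}
\end{equation}

We next express $f_n$ through $B(k)=\E[\kappa\,1_{\kappa>k}]$. Let $\Theta$ satisfy $\Pr(\Theta>y)=y/\sinh y$ for $y>0$, and let $\chi_n$ be an independent chi variable with $n$ degrees of freedom. Equation~(\ref{eq:an}) reads $a_n^2=c_n\Pr(\Theta>b\chi_n)^2$. Here $c_n$ is the value at $b=0$, that is, for the sign function. So $c_n$ is the $n$th Taylor coefficient of $\frac2\pi\arcsin r$, and $c_n\sim(2/\pi n)^{3/2}$ for odd $n$. With primes denoting independent copies,
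\begin{equation}
f_n=\frac{g^2}{\Delta_0}\,c_n\,\langle B(nX_n)\rangle,\qquad
X_n=\frac{\pi^2}{4n\Delta_0}\max\Big(\frac{\chi_n}\Theta,\frac{\chi'_n}{\Theta'}\Big)^2 .
\label{eq:fn}
\end{equation}
The variables $X_n$ converge in law to $X=\pi^2/[4\Delta_0\min(\Theta,\Theta')^2]$, and $\Theta$ has an exponential tail. Therefore
\begin{equation}
\langle B(nX_n)\rangle\ge\tfrac12B(Cn),\qquad
\langle X_n^{-\beta}\rangle\le(C\beta)^{2\beta}\quad(\beta\ge1,\ n\ge4\beta).
\label{eq:X}
\end{equation}

\subsection{Moments}

For $\beta>0$, we claim that $\langle|\Omega|^{\beta+2}\rangle<\infty$ if and only if $\langle\mathcal N^{\beta/2}\rangle<\infty$. By Eq.~(\ref{eq:sum}), the first condition means $\langle|\Sigma_{\mathcal N}|^\beta\rangle<\infty$. The central limit theorem gives $\langle|\Sigma_n|^\beta\rangle\ge n^{\beta/2}/C$, which proves one direction.

For the other direction we need $\langle|\Sigma_n|^\beta\rangle\le Cn^{\beta/2}$. For $\beta\le2$ this is Jensen's inequality. For $\beta>2$ it is the Marcinkiewicz--Zygmund inequality, since $\langle|\Omega|^\beta\rangle<\infty$ by the claim for $\beta-2$. The claim follows by induction.

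Take $\beta=2s-1$. By Eq.~(\ref{eq:fn}), $\langle\mathcal N^{s-1/2}\rangle$ is finite exactly when $\sum_{n\ \rm odd}n^{s-2}\langle B(nX_n)\rangle$ is. For large $n$, Eq.~(\ref{eq:X}) and Markov's inequality give
\[
\tfrac12B(Cn)\le\langle B(nX_n)\rangle\le C\,\E\big[\kappa\min(1,(\kappa/n)^s)\big].
\]
With either bound, the series converges exactly when $\E[\kappa^s]<\infty$. This proves (a).

\subsection{Regularly varying degrees}

By Karamata's theorem~\cite{bgt}, $B(k)\sim\frac s{s-1}k\bar P(k)$. Hence $B(nx)/B(n)\to x^{1-s}$ locally uniformly in $x>0$. Potter's bounds~\cite{bgt} and $B\le1$ give $B(nx)/B(n)\le C\max(1,x^{-s})$ for all $x>0$ and large $n$. By Eq.~(\ref{eq:X}) the ratios $B(nX_n)/B(n)$ are uniformly integrable, so
\[
\frac{\langle B(nX_n)\rangle}{B(n)}\to\langle X^{1-s}\rangle
=\Big(\frac{4\Delta_0}{\pi^2}\Big)^{s-1}(2s-2)\int_0^\infty\frac{y^{2s-1}dy}{\sinh^2y}
=\Big(\frac{\Delta_0}{\pi^2}\Big)^{s-1}(2s-2)\,\Gamma(2s)\,\zeta(2s-1).
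\]
Thus, for odd $n$,
\[
f_n\sim A_0\,n^{-1/2}\bar P(n),\qquad
A_0=\frac{g^2}{\Delta_0}\Big(\frac2\pi\Big)^{3/2}\Big(\frac{\Delta_0}{\pi^2}\Big)^{s-1}\Gamma(2s+1)\,\zeta(2s-1).
\]

By (a), $\Omega$ has all moments of order below $2s+1$. Equation~(\ref{eq:split}) and Markov's inequality of order $2s+\frac12$ then give
\[
f_nS^{*n}(\omega)\le Cn^{-1}\bar P(n)\min\big(1,(n/\omega^2)^{s+1/4}\big).
\]
By Karamata's theorem, the terms of Eq.~(\ref{eq:spec}) with $n/\omega^2\notin[\varepsilon,1/\varepsilon]$ add up to at most $C\varepsilon^{1/4}\bar P(\omega^2)$ for large $\omega$. By Eq.~(\ref{eq:llt}), the other terms form a Riemann sum over odd $n$. Letting $\omega\to\infty$ and then $\varepsilon\to0$, we obtain
\[
\frac{\omega^2S(\omega)}{\bar P(\omega^2)}\to\frac{A_0}{2\omega_0\sqrt{2\pi}}\int_0^\infty y^{-s-1}e^{-1/(2\omega_0^2y)}dy=\frac{A_0\,\Gamma(s)\,(2\omega_0^2)^s}{2\omega_0\sqrt{2\pi}} .
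\]
This is Eq.~(\ref{eq:tail}).

\subsection{Lognormal degrees}

Here $\ln B(k)\sim-(\ln k)^2/2\sigma^2$ and $\E[\kappa^{\beta+1}]=e^{\sigma^2\beta(\beta+1)/2}$. Equation~(\ref{eq:X}) gives $\langle B(nX_n)\rangle\le n^{-\beta}\E[\kappa^{\beta+1}](C\beta)^{2\beta}$. Choosing $\beta=\sigma^{-2}\ln n$, and using also the lower bound in Eq.~(\ref{eq:X}), we find
\begin{equation}
\ln f_n\sim-(\ln n)^2/2\sigma^2\qquad(n\text{ odd}).
\label{eq:logf}
\end{equation}
For the lower bound in (c), keep in Eq.~(\ref{eq:spec}) only the odd $n\in[\omega^2,\omega^2+2)$. For this $n$, Eq.~(\ref{eq:llt}) gives $S^{*n}(\omega)\ge1/(C\omega)$.

For the upper bound, fix $0<c<2/\sigma^2$. Put $\delta=1/(2c)$, $T(x)=\Pr(|\Omega|>x)$ and $y=x/(\ln x)^3$. If $|\Sigma_{\mathcal N}|>x$, then one of four events occurs:
\begin{enumerate}
\item[(i)] $\mathcal N>xy$;
\item[(ii)] some summand has modulus above $e^{-\delta}x$;
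\item[(iii)] two summands have modulus above $y$;
\item[(iv)] $\mathcal N\le xy$, and the summands of modulus at most $y$ have a sum of modulus above $(1-e^{-\delta})x$.
\end{enumerate}
We bound (i) by Eq.~(\ref{eq:logf}), and (ii) and (iii) by union bounds, since $\langle\mathcal N^2\rangle<\infty$. By Bernstein's inequality, (iv) has probability at most $2e^{-(\ln x)^3/C}$. With Eq.~(\ref{eq:sum}), this gives for large $x$
\begin{equation}
T(x)\le Cx^{-2}\big[e^{-c(\ln x)^2}+T(e^{-\delta}x)+T(y)^2\big].
\label{eq:rec}
\end{equation}

For a large $x_0$, let $\ell=\max(0,\ln(x/x_0))$. We claim that $T(x)\le e^{-c\ell^2}$ for all $x>0$. This is trivial for $x\le x_0$. Suppose that $x>x_0$ and that the claim holds up to $e^{-\delta}x\ge y$. Use $(\ell-\delta)_+^2\ge\ell^2-2\delta\ell$, and $2(\ell-d)_+^2\ge\ell^2-2d^2$ with $d=3\ln\ln x$. Equation~(\ref{eq:rec}) gives
\[
T(x)\le Cx^{-2}\big[1+x+e^{18c(\ln\ln x)^2}\big]e^{-c\ell^2}\le e^{-c\ell^2},
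\]
provided $x_0$ is large enough. The claim follows by induction over the intervals $(x_0e^{j\delta},x_0e^{(j+1)\delta}]$.

Finally, Eqs.~(\ref{eq:spec}), (\ref{eq:sum}) and~(\ref{eq:split}) give
\[
\omega^2S(\omega)\le C\big\langle(1+\Omega^2)1_{|\Omega|\ge\omega/2}\big\rangle\le e^{-(c-o(1))(\ln\omega)^2}.
\]
Letting $c\uparrow2/\sigma^2$ proves (c). \qed

\section{SHORT-TIME EXPANSION OF THE FINITE NETWORK}\label{app:reset}

We use the moment method on trees, as in Ref.~\cite{blm}.

\textit{Limit of the mean.}
By induction on $a$ in Eq.~(\ref{eq:net}), $x_1^{(a)}(0)$ is a finite sum of terms
\[
\sum_\ell\prod_{(u,u')\in\mathcal T}W_{\ell(u)\ell(u')}\prod_{u\in\mathcal T}\psi_u\big(x_{\ell(u)}(0)\big).
\]
Here $\mathcal T$ is a rooted tree with at most $a$ edges, directed away from the root. The map $\ell$ labels its vertices by neurons and gives the root the label 1. The functions $\psi_u$ have polynomial growth and do not depend on any parameter.

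Multiply two such terms, average over the resets and the network, and group the labelings according to which labels coincide. Each group defines a connected multigraph. Its mean vanishes unless it has no loop and every undirected edge has even multiplicity.

Suppose it has $n_V$ non-root vertices, $n_E$ distinct edges and total multiplicity $2m\le a+b$. An edge $\{i,j\}$ of multiplicity $2r$ contributes $g^{2r}K^{1-r}\kappa_i\kappa_j/N$ times a polynomial in $\gamma$. The group therefore contributes $O(K^{n_E-m}N^{n_V-n_E})$. Since $n_V\le n_E\le m$, only trees with every edge doubled survive. If $d(u)$ is the number of children of $u$, such a tree contributes
\begin{equation}
\lambda^{d(\mathrm{root})}\prod_{u\ne\mathrm{root}}M_{d(u)},\qquad M_0=1,
\label{eq:tree}
\end{equation}
times a fixed polynomial in $\gamma$. So the mean of $D^N_{ab}$ converges to a polynomial $D_{ab}$ in $\gamma$, $\lambda$ and the $M_n$.

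\textit{Self-averaging.}
Expand the mean of $(D^N_{ab})^2$ in the same way, using two replicas with the same $W$ and independent resets. Suppose that a surviving tree has an edge used once by each replica. Choose such an edge farthest from the root, and let $j$ label its endpoint away from the root. The first replica then has an odd number of edges at $j$.

Reversing the signs of $x_j(0)$ and of row and column $j$ of $W$ leaves $x_1(t)$ unchanged. The coefficient of the first replica's monomial is therefore odd in $x_j(0)$ and has mean zero. In all other surviving trees the replicas meet only at the root, and their contributions factorize. Hence $\mathrm{Var}\,D^N_{ab}\to0$.

\textit{Recovery of $\lambda$ and $\gamma$.}
Differentiating Eq.~(\ref{eq:net}) once, and using $\langle Z\phi(Z)\rangle=\langle\phi'(Z)\rangle=1-q$, we find
\[
D_{11}=1+\lambda q,\qquad D_{20}=1+\gamma\lambda(1-q)^2 .
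\]
These give $\lambda>0$ and Eq.~(\ref{eq:gamma}).

\textit{Recovery of the moments.}
Let $a=b=n+1$ with $n\ge1$. A surviving tree has at most $n+1$ edges. In Eq.~(\ref{eq:tree}) a non-root vertex therefore has at most $n$ children. Equality holds only for the tree whose root has one child $i$, which carries $n$ leaves. Thus
\begin{equation}
D_{n+1,n+1}=\lambda\,\Lambda_n(\gamma)\,M_n+\text{a polynomial in }\gamma,\lambda,M_1,\dots,M_{n-1}.
\label{eq:tri}
\end{equation}

We show that $\Lambda_n>0$. In that tree, each of the two factors $x_1^{(n+1)}(0)$ has degree $n+1$ in $W$ and uses the edge $\{1,i\}$ exactly once. Each factor is thus $W_{1i}$ times a monomial of degree $n$ from $\frac{d^n}{dt^n}\phi(x_i)$. All edges of this monomial meet $i$ and are used once or twice. An edge $\{i,j\}$ used once enters as $W_{ij}\phi(x_j(0))$.

Average first over the edges used twice by one factor, and over their leaves. To leading order, each factor becomes $W_{1i}$ times
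\[
\sum_{r\le n}(g^2\kappa_i)^{(n-r)/2}\,u_r\big(x_i(0)\big)\sum_{j_1,\dots,j_r\ \mathrm{distinct}}\ \prod_{l=1}^rW_{ij_l}\,\phi\big(x_{j_l}(0)\big).
\]
The real functions $u_r$ depend only on $n$ and $\gamma$, and $u_n=\phi^{(n)}$. The two factors must have the same single edges, so
\[
\Lambda_n=\sum_{r\le n}r!\,q^r\big\langle u_r(Z)^2\big\rangle\ge n!\,q^n\big\langle\phi^{(n)}(Z)^2\big\rangle>0 .
\]
Equation~(\ref{eq:tri}) now determines every $M_n$ by induction.

The $M_n$ are the moments of $g^2\kappa$ under the probability law $\kappa P(d\kappa)$. Under the determinacy assumption they fix this law. The mean of $1/(g^2\kappa)$ under it is $1/g^2$, which gives $g$, and then $P$ and $\kappa_1=\lambda/g^2$. \qed

\end{document}
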